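# A Short Proof of the Dynamic Regret Bound for Online Inventory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns online inventory optimization (OIO), a form of online convex optimization in which unsold stock restricts the next decision. Ichikawa et al. (2026) showed that dynamic regret $\tilde{\mathcal O}(\sqrt{L_{\max}(1+P_T)T})$ is attainable when neither the sell-out period $L_{\max}$ nor the comparator's path-length $P_T$ is known. We give a short, self-contained proof of this theorem. Our algorithm keeps each target level until the stock has fallen to it, and learns the targets by online gradient descent alone. The proof consists of a coordinatewise observation about the stock and one gradient descent inequality, used twice. The resulting bound has no logarithmic factor and no dependence on the number of items.

## 1 Introduction

An inventory manager can raise a stock level by ordering, but must wait for demand to lower it. Online inventory optimization (OIO), formulated by Hihat et al. (2023), adds this constraint to online convex optimization (OCO). When demand drifts, every fixed order-up-to level may perform badly. It is then natural to study dynamic regret, which compares the manager with a changing sequence of levels.

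Ichikawa et al. (2026) obtained a near-optimal dynamic regret bound for OIO. Their proof has three parts. An item-by-item analysis of a projection converts the carryover constraint into a switching cost. A doubling trick estimates the coefficient of that cost. Finally, Smoothed Online Gradient Descent (SOGD) adapts to the comparator, and its analysis imports a theorem on the Discounted-Normal-Predictor (Zhang et al., 2022). Pineci & Xu (2026) replaced the first part by a scalar queue, under a different demand condition, and kept SOGD as a black box.

Much of this work arises because the target moves in every round, while the stock may need many rounds to follow. The effects of different moves overlap, and the price of a move is large and is revealed late. We avoid these difficulties by allowing only one move at a time.

### 1.1 Contributions

We reprove the main theorem of Ichikawa et al. (2026) in a stronger form.

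**Theorem 1** (Informal)**.** *There is a deterministic algorithm for OIO, given neither $L_{\max}$ nor $P_T$, whose dynamic regret against every comparator sequence is $\mathcal O(\sqrt{L_{\max}(1+P_T)T})$.*

The precise statement is Theorem 2. It implies their Theorem 1, with the explicit rate of their Theorem 4. Our algorithm is different from theirs. Table 1 compares the proofs.

**Table 1:** Dynamic regret for unknown $P_T$. The first bound hides a factor $N^{1/4}$, where $N$ is the number of items. In the second, $\mu$ is the common-demand probability. The last two also hold for the Euclidean path-length.

| Reference | Upper bound | Treatment of carryover | Imported result |
|---|---|---|---|
| Ichikawa et al. (2026) | $\mathcal O(\sqrt{L_{\max}(1+P_T)T\log T}+L_{\max})$ | Itemwise cycles, doubling | Discounted-Normal-Predictor |
| Pineci & Xu (2026) | $\tilde{\mathcal O}(\sqrt{(1+P_T)T/\mu})$ | Queue, clearing windows | SOGD |
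| **This work** | $\mathcal O(\sqrt{L_{\max}(1+P_T)T})$ | Coordinatewise order | None |

Two observations make the proof short.

First, while passing from an old target to a new one, we order only up to their coordinatewise minimum. This is always feasible. If the passage takes $\tau$ rounds, then the accumulated gradient and the switching coefficient both have scale $\tau$, and both are known before the next update. An unknown $L_{\max}$ is therefore just an unknown gradient scale, which the step size absorbs.

Second, we combine gradient descent learners two at a time, with the slowest learner outermost. The $k$-th learner then pays for at most $k+1$ combinations, and it is needed only when $\sqrt{1+P_T}\ge 2^k\ge k+1$. Hence a crude combiner suffices, and we use gradient descent on $[0,1]$.

## 2 Related Works

**Inventory Management.** The reduction of OIO to OCO with switching costs is due to Ichikawa et al. (2026), and we retain that strategy. Pineci & Xu (2026) obtained a dimension-free reduction for arbitrary bounded convex capacity sets. Their queue is served by demand that reaches all items in the same round, which the sell-out condition does not require.

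Updating only at times determined by the stock is an established idea. MaxCOSD (Hihat et al., 2023) accumulates gradients until a proposed level is feasible. Agrawal & Jia (2022) suspend orders to reach a lower level, and Lyu et al. (2024) combine minibatch updates with transition periods. Our phases belong to this family.

**Online Convex Optimization.** Lemma 2 is the gradient descent analysis of Zinkevich (2003), with the movement of the iterates included. Ader (Zhang et al., 2018) aggregates a geometric grid of step sizes, and our ordering of the learners plays the role of its nonuniform prior. Zhang et al. (2021) and Zhao et al. (2023) handle a known switching coefficient by charging each expert for its own movement, as we do.

Chains of two-way combiners appear in Kapralov & Panigrahy (2011), Daniely & Mansour (2019), and Zhang et al. (2022). The mixture inequality (8) is standard in this literature and is also used by Ichikawa et al. (2026). Qiu et al. (2026) and Jacobsen et al. (2026) treat general time-varying switching coefficients, up to logarithmic factors, with parameter-free learners. They also group rounds into adaptive blocks. We prove every ingredient that we use.

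## 3 Problem Setting

We use the model of Ichikawa et al. (2026). Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$, and the positive part $(\cdot)_+$ are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for Euclidean projection. With $N$ items and warehouse capacity $D$, let

$$\mathcal C=\Big\{y\in\mathbb R_{\ge0}^N : \sum_{i=1}^N y^i\le D\Big\},\qquad \mathcal C(x)=\{y\in\mathcal C: y\ge x\}.$$

The initial stock $x_1\in\mathcal C$ is arbitrary. In round $t\in[T]$, the decision maker selects an order-up-to level $y_t\in\mathcal C(x_t)$. The environment then selects a demand $d_t\in[0,D]^N$ and a convex loss $\ell_t$, possibly adversarially. The decision maker sees only

$$x_{t+1}=(y_t-d_t)_+\qquad\text{and}\qquad g_t\in\partial\ell_t(y_t), \tag{1}$$

where $\|g_t\|\le G$. As in their work, $D$, $G$, and $T$ are known.

### 3.1 Environmental Difficulty Indicator

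**Definition 1** (Sell-out period)**.** $L_{\max}$ is the least positive integer $L$ such that, in any $L$ consecutive rounds of $[T]$, every item has total demand at least $D$.

This is equivalent to their Definition 1. From now on we abbreviate $L=L_{\max}$.

### 3.2 Regret

For comparators $u_1,\dots,u_T\in\mathcal C$, the dynamic regret and the path-length are

$$R_T=\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_1 .$$

The comparators need not obey the carryover constraint.

Any $a,b\in\mathcal C$ satisfy $\|a-b\|^2\le\|a\|^2+\|b\|^2\le 2D^2$. In the algorithms and proofs, we measure stock in units of $\Delta=\sqrt2D$ and loss in units of $G\Delta$. Thus **$\mathcal C$ has diameter at most $1$, and $\|g_t\|\le1$**. This rescaling does not change $L$.

## 4 Proposed Algorithms

Alg. 1 divides the rounds into consecutive *phases* $I_1,\dots,I_M$. Phase $n$ has a single target $z_n\in\mathcal C$, supplied by a base learner, and ends when that target becomes feasible. Write

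$$\tau_n=|I_n|,\qquad h_n=\sum_{t\in I_n}g_t,\qquad\text{so that}\qquad \|h_n\|\le\tau_n,\qquad\sum_{n=1}^M\tau_n=T.$$

> **Algorithm 1** Ordering in phases
>
> 1. Take any $y_1\in\mathcal C(x_1)$. Set $z_0=z_1=y_1$ and $n=1$.
> 2. For $t=1,\dots,T$:
>    - Play $y_t=x_t\vee(z_{n-1}\wedge z_n)$, and observe $g_t$ and $x_{t+1}$.
>    - If $x_{t+1}\le z_n$ or $t=T$, end phase $n$: pass $(h_n,\tau_n)$ to the base learner, receive $z_{n+1}\in\mathcal C$, and increase $n$ by one.

Section 4.1 bounds the loss of Alg. 1 in terms of the targets. Section 4.2 presents gradient descent and the combiner, and Section 4.3 assembles the base learner. All proofs are in the appendix.

### 4.1 Phase Property

**Lemma 1.** *For any base learner, Alg. 1 plays $y_t\in\mathcal C(x_t)$ in every round. Every phase satisfies $\tau_n\le L$ and*

$$\|y_t-z_n\|\le\|z_n-z_{n-1}\|\qquad\text{for all }t\in I_n .$$

For a sequence $a=(a_0,a_1,\dots)$ in $\mathcal C$, define its cost in phase $n$ and its total cost by

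$$c_n(a)=\langle h_n,a_n\rangle+\tau_n\|a_n-a_{n-1}\|,\qquad J(a)=\sum_{n=1}^M c_n(a).$$

Since $\langle g_t,y_t\rangle\le\langle g_t,z_n\rangle+\|y_t-z_n\|$, Lemma 1 gives

$$\sum_{t=1}^T\langle g_t,y_t\rangle\le J(z). \tag{2}$$

The stock plays no further role in the analysis.

### 4.2 Gradient Descent as Learner and Combiner

Let $\mathcal K$ be a closed convex set of diameter at most $1$, and let $\gamma>0$. The algorithm $\mathrm{OGD}(\gamma)$ starts from $v_0=v_1\in\mathcal K$. At the end of phase $n$, it receives a vector $f_n$ and sets

$$v_{n+1}=\Pi_{\mathcal K}(v_n-\eta_nf_n),\qquad \eta_n=\frac{\gamma}{\sqrt{T\max_{m\le n}\tau_m}} . \tag{3}$$

**Lemma 2.** *Suppose that $\|f_n\|\le\tau_n$ for all $n$. For any $w_1,\dots,w_M\in\mathcal K$ with $\sum_{n<M}\|w_{n+1}-w_n\|\le P$,*

$$\sum_{n=1}^M\Big(\langle f_n,v_n-w_n\rangle+\tau_n\|v_n-v_{n-1}\|\Big)\le\Big(\frac{1+2P}{2\gamma}+\frac{3\gamma}{2}\Big)\sqrt{LT}.$$

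The same update can combine two sequences $a,b$ in $\mathcal C$. Let $p_n$ be the iterates of $\mathrm{OGD}(1)$ on $[0,1]$, started at $1/2$, with inputs $f_n=\tfrac12\big(c_n(a)-c_n(b)\big)$. Define

$$\mathrm{Comb}(a,b)_n=p_na_n+(1-p_n)b_n\in\mathcal C. \tag{4}$$

**Lemma 3.** *For any two sequences $a,b$ in $\mathcal C$,*

$$J(\mathrm{Comb}(a,b))\le\min\{J(a),J(b)\}+4\sqrt{LT}.$$

### 4.3 Algorithm for the Base Learner

The best choice of $\gamma$ in Lemma 2 is of order $\sqrt{1+P}$. We run all relevant powers of two and combine them.

> **Algorithm 2** Base learner, with $K=\lfloor\log_2\sqrt T\rfloor$
>
> 1. For $k=0,\dots,K$, let $v^{(k)}$ be the iterates of $\mathrm{OGD}(2^k)$ on $\mathcal C$, started at $y_1$, with inputs $h_n$.
> 2. Let $z^{(K)}=v^{(K)}$, and let $z^{(k)}=\mathrm{Comb}(v^{(k)},z^{(k+1)})$ for $k=K-1,\dots,0$.
> 3. Output the targets $z=z^{(0)}$.

Every iterate and weight with index $n+1$ depends only on phases $1,\dots,n$. Hence the algorithm is online. It uses neither $L_{\max}$ nor $P_T$.

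**Theorem 2.** *For every $T\ge1$ and all $u_1,\dots,u_T\in\mathcal C$, Alg. 1 with the base learner Alg. 2 satisfies, in the original units,*

$$R_T\le 13\,G\sqrt{D(D+P_T)\,L_{\max}\,T}.$$

*The bound remains true when $P_T$ is replaced by the Euclidean path-length.*

**Remark 1.** The bound holds for every realization of the environment. If demand is random and $L_{\max}\le\bar L$ with probability $1-\delta$, then it holds with $\bar L$ with that probability. By a union bound, this covers the probabilistic extension in Remark 3 of Ichikawa et al. (2026).

## 5 Lower Bound

Ichikawa et al. (2026, Theorem 5) prove that every algorithm has worst-case static regret $\Omega(GD\sqrt{L_{\max}T})$. At $P_T=0$, Theorem 2 matches this up to an absolute constant. We quote the lower bound only for comparison and do not use it in the proofs.

## 6 Conclusions and Limitations

Once the target waits for the stock, the dynamic regret bound for OIO follows from the elementary analysis of gradient descent. The proof needs no restarts, no queue, and no separate expert algorithm.

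We use only that $\mathcal C\subset[0,D]^N$ is closed, convex, and downward closed in $\mathbb R^N_{\ge0}$. For any such set of diameter $\Delta$, the same proof gives $R_T\le9G\sqrt{\Delta(\Delta+P_T)L_{\max}T}$. It does not cover the arbitrary convex sets of Pineci & Xu (2026), and it does not analyze algorithms that move the target in every round. Lead times and fixed ordering costs remain outside the model.

## A Proofs of the Lemmas in Sections 4.1 and 4.2

### A.1 Proof of Lemma 1

*Proof.* Let phase $n$ start in round $s$, and put $b=z_{n-1}\wedge z_n$. The stopping rule, or the initialization if $n=1$, gives $x_s\le z_{n-1}$. Whenever $t\in I_n$ and $x_t\le z_{n-1}$, the level $y_t=x_t\vee b$ satisfies

$$z_{n-1}\wedge z_n\le y_t\le z_{n-1}, \tag{5}$$

and then $x_{t+1}\le y_t\le z_{n-1}$. So (5) holds throughout the phase. It implies $y_t\in\mathcal C$, and $y_t\ge x_t$ by definition. It also places each coordinate of $y_t$ between those of $z_{n-1}$ and $z_n$, which proves the distance bound.

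For the length, let $e_t=(x_t-b)_+$ be the excess stock. For $t\in I_n$ we have $y_t=b+e_t$, so (1) and $b\ge0$ give $e_{t+1}=(e_t-d_t)_+$. If the phase reaches round $s+L-1$, then

$$e_{s+L}=\Big(e_s-\sum_{t=s}^{s+L-1}d_t\Big)_+=0,$$

by Definition 1 and $e_s^i\le D$. Thus $x_{s+L}\le b\le z_n$, and the phase ends in that round. ∎

### A.2 Proof of Lemma 2

*Proof.* Put $\sigma=\gamma\sqrt{L/T}$. Since projection is nonexpansive and $\|f_n\|\le\tau_n\le L$,

$$\|v_{n+1}-v_n\|\le\eta_n\|f_n\|\le\gamma\sqrt{\tau_n/T}\le\sigma. \tag{6}$$

Hence $\sum_n\tau_n\|v_n-v_{n-1}\|\le\sigma T$.

Set $w_{M+1}=w_M$ and $r_n=\|v_n-w_n\|^2\in[0,1]$. Using first the diameter bound and then nonexpansiveness,

$$r_{n+1}-2\|w_{n+1}-w_n\|\le\|v_{n+1}-w_n\|^2\le r_n-2\eta_n\langle f_n,v_n-w_n\rangle+\eta_n^2\|f_n\|^2 .$$

By (6), $\eta_n\|f_n\|^2\le\sigma\tau_n$. Since $\eta_n$ is nonincreasing, rearranging gives

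$$\langle f_n,v_n-w_n\rangle\le\frac{r_n-r_{n+1}}{2\eta_n}+\frac{\|w_{n+1}-w_n\|}{\eta_M}+\frac{\sigma\tau_n}{2}. \tag{7}$$

With $1/\eta_0=0$, summation by parts gives

$$\sum_{n=1}^M\frac{r_n-r_{n+1}}{\eta_n}\le\sum_{n=1}^M r_n\Big(\frac1{\eta_n}-\frac1{\eta_{n-1}}\Big)\le\frac1{\eta_M}.$$

Summing (7) and adding the switching cost therefore yields at most $\frac{1+2P}{2\eta_M}+\frac32\sigma T$. Finally, $1/\eta_M\le\sqrt{LT}/\gamma$ and $\sigma T=\gamma\sqrt{LT}$. ∎

### A.3 Proof of Lemma 3

*Proof.* The linear terms of $c_n(a)$ and $c_n(b)$ differ by at most $\tau_n$, and both switching terms lie in $[0,\tau_n]$. Hence $|f_n|\le\tau_n$, and Lemma 2 applies to the weights $p_n$.

For $q=\mathrm{Comb}(a,b)$, we have

$$q_n-q_{n-1}=p_n(a_n-a_{n-1})+(1-p_n)(b_n-b_{n-1})+(p_n-p_{n-1})(a_{n-1}-b_{n-1}).$$

The triangle inequality and $\|a_{n-1}-b_{n-1}\|\le1$ give

$$c_n(q)\le p_nc_n(a)+(1-p_n)c_n(b)+\tau_n|p_n-p_{n-1}|. \tag{8}$$

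Thus, for each $w\in\{0,1\}$,

$$J(q)-wJ(a)-(1-w)J(b)\le2\sum_{n=1}^M\Big(f_n(p_n-w)+\tau_n|p_n-p_{n-1}|\Big)\le4\sqrt{LT},$$

by Lemma 2 with $\gamma=1$ and $P=0$. ∎

## B Proof of Theorem 2

*Proof.* In the normalized units, let $P=\sum_{t=2}^T\|u_t-u_{t-1}\|\le T-1$ and $\rho=\sqrt{1+P}$. Let $w_n$ be the comparator in the first round of phase $n$. The sequence $(w_n)$ has path-length at most $P$.

For $t\in I_n$, the distance $\|u_t-w_n\|$ is at most $1$, and also at most the comparator's path-length within $I_n$. Since $\tau_n\le L$,

$$\sum_{n=1}^M\sum_{t\in I_n}\|u_t-w_n\|\le\min\{T,LP\}\le\rho\sqrt{LT}.$$

By convexity and (2),

$$R_T\le\sum_{t=1}^T\langle g_t,y_t-u_t\rangle\le J(z^{(0)})-\sum_{n=1}^M\langle h_n,w_n\rangle+\rho\sqrt{LT}. \tag{9}$$

Take $k=\lfloor\log_2\rho\rfloor$. Then $0\le k\le K$ and $k+1\le2^k\le\rho<2^{k+1}$. At most $k+1$ combiners separate $v^{(k)}$ from $z^{(0)}$, so Lemma 3 gives

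$$J(z^{(0)})-J(v^{(k)})\le4(k+1)\sqrt{LT}\le4\rho\sqrt{LT}. \tag{10}$$

Lemma 2 with $\gamma=2^k$ gives

$$J(v^{(k)})-\sum_{n=1}^M\langle h_n,w_n\rangle\le\Big(\frac{\rho^2}{2^k}+\frac32\,2^k\Big)\sqrt{LT}\le4\rho\sqrt{LT}. \tag{11}$$

Adding (9), (10), and (11) yields $R_T\le9\sqrt{(1+P)LT}$.

In the original units, with $P$ again the Euclidean path-length, this reads $R_T\le9G\sqrt{\Delta(\Delta+P)LT}$. The theorem follows from $\Delta=\sqrt2D$, $9\sqrt2<13$, and $P\le P_T$. ∎
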